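# Double-Exponential Treewidth Bounds for the Generalized Regenerator Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized regenerator location problem (GRLP) asks for the fewest regenerators, chosen among given sites, that let all terminals of an optical network communicate. We study how small an exact linear programming formulation of the GRLP can be, and how fast the problem can be solved, when its communication graph has $n$ nodes and treewidth $w$. Both questions are governed by $\beta_w=\binom{w}{\lfloor w/2\rfloor}=\Theta(2^w/\sqrt w)$. We construct instances with at most $4^w$ nodes on which every linear relaxation that is exact for all nonnegative site costs has at least $2^{(1-o(1))\beta_w}$ inequalities, whatever auxiliary variables it uses. This bound is unconditional, and $3^{(1+o(1))\beta_w}n^{O(1)}$ inequalities always suffice. We also solve the GRLP in time $2^{(1+o(1))\beta_w}n^{O(1)}$, and show that any smaller base would refute the strong exponential time hypothesis. The algorithm rests on a count of Boolean functions that are self-dual and almost monotone. Bounding the treewidth of the fiber network instead leaves the problem NP-hard.

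*Keywords:* optical network design; regenerator location; extended formulations; treewidth; cross-intersecting families

## 1. Introduction

An optical signal must be regenerated before it travels farther than a reach $d_{\max}$. Regenerators are expensive, so a network designer wants to use few of them. Chen et al. (2015) modeled this task as the *generalized regenerator location problem* (GRLP). The input is a fiber network with link lengths, a set $S$ of candidate sites, and a set $T$ of terminals. The goal is a smallest set $L\subseteq S$ of regenerators with which every two terminals can communicate. When every node is both a site and a terminal, one obtains the *regenerator location problem* (RLP).

Chen et al. (2015) work on the *communication graph*, which joins nodes that are within reach of each other. They derive natural and extended formulations, strengthen them by disaggregation and node splitting, and solve one of them by branch and cut. They also observe that the methods for the RLP do not carry over to the GRLP. We ask how far such formulations and exact algorithms can be improved when the communication graph has small separators, as measured by its treewidth $w$.

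The RLP is essentially the connected dominating set problem on the communication graph. A randomized algorithm solves it in time $4^wn^{O(1)}$, given a tree decomposition (Cygan et al. 2011). The GRLP behaves differently, for a reason visible in the feasibility test of Chen et al. (2015, §2.2). Its regenerators need not be connected. It is enough that every two nonadjacent terminals touch a common component. Each terminal thus determines a *set* of components, and these sets must intersect in pairs. The number of ways to arrange this across a separator is doubly exponential in the size of the separator.

**Our Contribution.** Let $\beta_w=\binom{w}{\lfloor w/2\rfloor}$. We prove the following.

1. On some communication graphs with treewidth at most $w$ and at most $4^w$ nodes, every linear relaxation that is exact for all nonnegative site costs has at least $2^{(1-o(1))\beta_w}$ inequalities (Theorem 1). An exact formulation of size $3^{(1+o(1))\beta_w}n^{O(1)}$ always exists (Theorem 4). The best possible dependence on $w$ is therefore $2^{\Theta(2^w/\sqrt w)}$, with no complexity assumption.
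2. The GRLP can be solved in time $2^{(1+o(1))\beta_w}n^{O(1)}$ (Theorem 3). Time $2^{\gamma\beta_w}n^{O(1)}$ with $0<\gamma<1$ would yield, for every $k$, an algorithm for $k$-SAT with exponent arbitrarily close to $2\gamma/(1+\gamma)<1$ (Theorem 2). Under the strong exponential time hypothesis (SETH), even the leading constant of our exponent is therefore optimal.
3. The GRLP is NP-hard on fiber networks of treewidth at most six (Theorem 5).

Since $\beta_{w+1}\sim2\beta_w$, neither the construction nor the algorithm can waste a single unit of treewidth. Much of the work below goes into meeting this requirement.

Refutations of the exponential time hypothesis have recently been claimed (see the discussion in Bartlmae 2026). If correct, they also refute SETH. We therefore state Theorem 2 as a reduction, and none of our five theorems assumes either hypothesis.

**Organization of the Paper.** We close this section with related work. Section 2 fixes notation. Section 3 proves the lower bounds, and §4 proves the upper bounds. Section 5 treats fiber networks, and §6 concludes.

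### 1.1. Related Literature

Chen et al. (2010) related the RLP to the maximum leaf spanning tree problem. Hartstein et al. (2016) studied regenerator location with an explicit list of requests, under parameters that include the treewidth of the fiber network. Feasibility in the GRLP can be expressed in monadic second-order logic on the communication graph. General theorems therefore give a running time of $f(w)n$ (Arnborg et al. 1991) and a formulation of size $f(w)n$ (Kolman et al. 2020). They do not identify the best function $f$.

Lokshtanov et al. (2011) used SETH to determine optimal bases for problems that are singly exponential in treewidth. The closest earlier lower bounds are those of Foucaud et al. (2024), who gave the first double-exponential treewidth bounds for problems in NP. Under the exponential time hypothesis, they exclude time $2^{2^{o(w)}}n^{O(1)}$ for metric dimension and two related problems. Bounds of that form leave open a constant factor in the *second* exponent. We borrow their idea of naming variables by half-size subsets of a small separator.

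Our bound on formulations uses the covering argument of Yannakakis (1991) and a variant of the unique-disjointness inequalities of Fiorini et al. (2015). Kaibel and Weltge (2015) proved a bound of $1.5$ per Boolean variable for the correlation polytope. We adapt their induction to large alphabets, which brings the base arbitrarily close to $2$ in our setting.

Kleitman (1969) showed that there are $2^{(1+o(1))\beta_w}$ monotone Boolean functions of $w$ variables. For counts of intersecting families, see Erdős and Hindman (1984). We need a bound for functions that are not quite monotone. Its proof uses the idea, familiar from the container method, of describing most of an object by a small sample (see, e.g., Balogh et al. 2016).

## 2. Preliminaries

### 2.1. The Communication Graph

Following Chen et al. (2015), we pose the GRLP on the communication graph $B=(N,E)$, where $N$ is partitioned into $S$ and $T$. We write $n=|N|$. Given $L\subseteq S$, two nodes are *linked* in a graph if they are joined by a path whose internal nodes all lie in $L$. The set $L$ is *feasible* if every two terminals are linked in $B$. The components of $B[S]$ are the *S-components*.

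Every graph is its own communication graph when all lengths and $d_{\max}$ equal one. The instances of §3 are therefore fiber networks as well.

An *exact formulation* of an instance is a system of linear equations and inequalities in variables $y\in\mathbb R^S$ and any auxiliary variables, with two properties:

- Its projection onto $y$ contains the incidence vector of every feasible set.
- For every nonnegative cost vector on $S$, its minimum equals the least cost of a feasible set.

Its *size* is its number of inequalities. Any extended formulation of the convex hull of the feasible sets is exact.

### 2.2. Tree Decompositions

A *tree decomposition* of $B$ is a tree of subsets of $N$, called *bags*. Each edge of $B$ must lie in a bag, and the bags containing any given node must form a nonempty subtree. The *treewidth* is the least $w$ for which all bags can have size at most $w+1$.

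Throughout, $q=w+1$ and $\beta=\beta_w$. Logarithms are binary, and $o(1)$ refers to $w\to\infty$.

**Lemma 1.** *If $B$ has treewidth at most $w$, then in time $2^{O(w^3)}n^{O(1)}$ one can find a rooted tree decomposition with $O(qn)$ bags, each of size at most $q$, such that:*

- *the root bag is empty;*
- *every bag of size at most $w$ has at most three neighbors;*
- *the neighbors of a bag $X$ of size $q$ are of the form $X-x$, for distinct $x\in X$.*

**Proof.** Take the decomposition of Bodlaender (1996), contract edges between equal bags, and attach an empty leaf as the root. Process the bags $X$ of size $q$ in turn. Assign each neighbor of $X$ to some $x\in X$ that it misses. For each $x$ used, insert one bag $X-x$ between $X$ and the neighbors assigned to $x$. Finally, replace each smaller bag of degree above three by a tree of copies with maximum degree three. □

## 3. Lower Bounds

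We first show how an instance of treewidth $w$ can hold $(1-o(1))\beta$ Boolean variables. Both lower bounds come from this construction.

### 3.1. Transforming Boolean Functions Into GRLP Instances

Let $H$ be a set of $q$ sites, called *hubs*, and fix $h_0\in H$. An *address* is a subset of $H$ of size $\lfloor q/2\rfloor$ that contains $h_0$. The number of addresses is
$$M=M_w=\binom{w}{\lfloor q/2\rfloor-1}=(1-o(1))\beta .$$

Give each Boolean variable $z_j$ its own address $A_j$. The *set of the literal* $z_j$ is $A_j$, and the set of $\neg z_j$ is $H\setminus A_j$.

Two literals have disjoint sets exactly when they are complementary. Indeed, any two addresses share $h_0$. Any two complements have size $\lceil q/2\rceil$ and lie in $H-h_0$, so they meet. Finally, $A_i$ misses $H\setminus A_j$ only if $A_i\subseteq A_j$, that is, only if $i=j$.

A nonempty conjunction $C$ of literals on distinct variables is *admissible* if at least three hubs lie outside the sets of all its literals. We write $C(z)\in\{0,1\}$ for its value under an assignment $z$.

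Given a list $\mathcal C$ of admissible conjunctions, possibly with repetitions, we construct a graph $B(\mathcal C)$. It consists of the hubs and one gadget for each entry $C$ of the list:

- a site $c$, the *connector*, adjacent to exactly one hub, chosen outside the sets of all literals of $C$;
- for each literal of $C$, a terminal adjacent to $c$ and to every hub in the set of that literal.

There are no other edges. Let $L(z)$ be the set of connectors whose conjunctions are false under $z$.

**Lemma 2.** *The graph $B(\mathcal C)$ has treewidth at most $w$. For every assignment $z$, the set $H\cup L(z)$ is feasible. Every feasible set contains $L(z)$ for some $z$.*

**Proof.** The gadget of $c$ is adjacent to a set $H_c$ of at most $q-2$ hubs. Form a path of bags $H_c\cup\{c,t\}$, one for each terminal $t$ of the gadget, and attach it to a central bag $H$. Doing this for every gadget gives a decomposition with bags of size at most $q$.

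Consider $H\cup L(z)$. Two terminals whose literals are not complementary share a hub. Suppose that $t$ and $t'$ have complementary literals, and that the literal of $t$ is false. Then the connector $c$ of $t$ lies in $L(z)$. The hub $h$ adjacent to $c$ is outside the set of the literal of $t$, so it is adjacent to $t'$. The path $t,c,h,t'$ links the pair.

Now let $L$ be feasible. Each S-component is a star containing exactly one hub. So two terminals whose connectors are both outside $L$ can be linked only if they share a hub. The conjunctions of the connectors outside $L$ therefore contain no complementary literals, and some $z$ satisfies all of them. For this $z$ we have $L(z)\subseteq L$. □

Not every conjunction is admissible, but we need only a few on each set of variables. Fix a constant $k$. A nonempty set $J$ of at most $k$ variables is *balanced* if the symmetric difference of its addresses contains more than $2^k$ hubs and misses more than $2^k$ hubs. A set of at most $k$ variables is *readable* if all its nonempty subsets are balanced.

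**Lemma 3.** *Every integer-valued function $p$ of a readable set $J$ of variables can be written as*
$$p(z)=\lambda_0+\sum_C\lambda_C\,\bigl(1-C(z)\bigr). \tag{1}$$
*Here $C$ ranges over admissible conjunctions on subsets of $J$, $\lambda_0$ is an integer, and the $\lambda_C$ are nonnegative integers with sum $O_k(\max|p|)$.*

**Proof.** Let $J'\subseteq J$ be nonempty. Each hub $h$ defines a conjunction on $J'$: for each variable, take the literal whose set misses $h$. This conjunction has an odd number of negations exactly when $h$ lies in the symmetric difference of the addresses of $J'$.

There are at most $2^{k-1}$ conjunctions on $J'$ of each parity, and more than $2^k$ hubs give each parity. Hence some conjunction of each parity is defined by at least three hubs, and so is admissible. In the multilinear expansions of $1-C$ for these two conjunctions, the monomial $\prod_{j\in J'}z_j$ has coefficients $+1$ and $-1$.

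Write $p$ as a multilinear polynomial with integer coefficients. Remove its nonconstant monomials in order of decreasing degree, each time subtracting a nonnegative integer multiple of the suitable $1-C$. There are at most $2^k$ steps, and each at most doubles the largest absolute coefficient. □

**Lemma 4.** *Assign distinct addresses to at most $M$ variables uniformly at random. Let $J\ne J'$ be nonempty sets of at most $k$ variables each. Then*
$$\Pr[J\text{ is unbalanced}]\le q^{O_k(1)}2^{-q},\qquad \Pr[J\text{ and }J'\text{ are unbalanced}]\le q^{O_k(1)}4^{-q}.$$

**Proof.** First give the variables of $J\cup J'$ independent uniform subsets of $H$. The incidence vectors of $J$ and $J'$ are linearly independent over $\mathbb F_2$. The two symmetric differences are therefore independent and uniform. Each violates the balance condition with probability at most $2(q+1)^{2^k}2^{-q}$.

The distribution in the lemma arises by conditioning on the subsets being distinct addresses. Since $M/2^q=\Omega(q^{-1/2})$, this event has probability at least $q^{-O_k(1)}$. □

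### 3.2. The Size of Exact Formulations

Let $\Sigma$ be an alphabet of size $Q=2^b$. For a word $z\in\Sigma^m$ and a tuple $W=(W_1,\dots,W_m)$ of subsets of $\Sigma$, put
$$v(z,W)=|\{i: z_i\notin W_i\}|.$$
There are $(Q2^{Q-1})^m$ pairs with $v=0$. A set $\mathcal D$ of such pairs is *compatible* if $v(z,W')\neq1$ for all $(z,W),(z',W')\in\mathcal D$.

**Lemma 5.** *A compatible set has at most $\bigl((b+1)2^Q\bigr)^m$ members.*

**Proof.** We use induction on $m$; the case $m=0$ is trivial. The *prefix* of a pair $(z,W)$ is obtained by deleting the last coordinate of both $z$ and $W$. For a prefix $p$, let $\Sigma_p$ and $\mathcal W_p$ be the collections of last letters and last sets that occur with $p$ in $\mathcal D$.

By compatibility, every set in $\mathcal W_p$ contains $\Sigma_p$. Thus $|\mathcal W_p|\le2^{Q-|\Sigma_p|}$. Considering separately $|\Sigma_p|\le b$ and $|\Sigma_p|>b$, we obtain
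$$|\mathcal D|\le\sum_p|\Sigma_p||\mathcal W_p|\le b\sum_p|\mathcal W_p|+2^{Q-b}\sum_p|\Sigma_p|. \tag{2}$$

Suppose that $(z,W),(z',W')\in\mathcal D$ have the same last letter or the same last set. Then $z_m\in W'_m$, so the last coordinate contributes nothing to $v(z,W')$. Hence the prefixes that occur with a fixed last letter form a compatible set, and so do those that occur with a fixed last set.

If $u$ is the bound for $m-1$, the right side of (2) is therefore at most $b2^Qu+2^{Q-b}Qu=(b+1)2^Qu$. □

We would like to realize $(1-v(z,W))^2$ as the slack of a valid inequality. This involves all pairs of letters, but some pairs have addresses too close together to be readable. One parity bit per letter removes the obstacle.

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $w$, there is a feasible GRLP instance whose communication graph has treewidth at most $w$ and at most $4^w$ nodes, and all of whose exact formulations have size at least $2^{(1-\varepsilon)\beta_w}$.*

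**Proof.** Fix $b$ with $(b-\log(2b+2))/(b+1)>1-\varepsilon$, and set $k=2b+2$. Take $\lfloor M/(b+1)\rfloor$ disjoint *blocks* of $b+1$ variables, and assign distinct addresses at random.

Call a block defective if it is not readable. Call a pair of blocks defective if their union has two distinct unbalanced nonempty subsets. Since $M\le2^q$, Lemma 4 bounds the expected number of defects by $q^{O(1)}$. Fix an assignment with at most this many defects, and remove each defect by deleting one block. There remain
$$m=(1-o(1))\,\beta/(b+1)$$
blocks. Each is readable, and the union of any two becomes readable when at most one variable is removed.

Let $\mathcal C$ list all admissible conjunctions whose variables lie in the union of two remaining blocks. Then $B(\mathcal C)$ has $O_b(M^2)=O_b(4^w/w)$ nodes, which is at most $4^w$ for large $w$. By Lemma 2, it is feasible and has treewidth at most $w$.

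Let $\Sigma$ be the set of strings of $b+1$ bits with even parity, so that $|\Sigma|=2^b$. An assignment with even parity in every block is a word in $\Sigma^m$. Fix a tuple $W$, and let $g_i(z)$ indicate that the $i$th block of $z$ is not in $W_i$. On words,
$$(1-v(z,W))^2=1-\sum_i g_i(z)+2\sum_{i<j}g_i(z)g_j(z).$$

In a word, each bit is determined by the other bits of its block. So each product $g_ig_j$ agrees on words with a $0/1$ function of a readable set. Substitute these functions into the right side. Then add a large integer multiple of the number of blocks with odd parity. The resulting function $p_W$ has three properties:

- It is nonnegative on all assignments.
- It equals $(1-v(z,W))^2$ on words.
- It is a sum of integer-valued functions of readable sets.

By Lemma 3, $p_W$ has a representation (1) over $\mathcal C$. Write $y_C$ for the variable of the connector of $C$. Every feasible set contains some $L(z)$, and all $\lambda_C$ are nonnegative. Hence every feasible set satisfies
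$$\lambda_0+\sum_C\lambda_Cy_C\ge0. \tag{3}$$
For a word $z$, the slack of (3) at the feasible set $H\cup L(z)$ is $(1-v(z,W))^2$.

Consider an exact formulation of size $s$. Exactness for the costs $\lambda_C$ shows that (3) is valid for it. By Farkas' lemma, the slack of (3) is a nonnegative constant plus a nonnegative combination of the slacks of its $s$ inequalities. Fix a point of the formulation above each set $H\cup L(z)$. The matrix with entries $(1-v(z,W))^2$ is then a sum of $s+1$ nonnegative matrices of rank at most one.

The supports of these matrices are product sets. They avoid all pairs with $v=1$ and together cover all pairs with $v=0$. The pairs with $v=0$ in any one support are therefore compatible. By Lemma 5,
$$s+1\ \ge\ \left(\frac{Q2^{Q-1}}{(b+1)2^Q}\right)^m=\left(\frac{2^b}{2b+2}\right)^m .$$
The choice of $b$ gives $s\ge2^{(1-\varepsilon)\beta}$ for large $w$. □

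### 3.3. The Running Time of Exact Algorithms

We use the sparsification lemma of Impagliazzo et al. (2001). For fixed $k$ and $\eta>0$, it rewrites a $k$-CNF formula on $\nu$ variables as a disjunction of at most $2^{\eta\nu}$ such formulas, each with $O(\nu)$ clauses. It takes time $2^{\eta\nu}\nu^{O(1)}$.

**Theorem 2.** *Let $0<\gamma\le1$. Suppose that the GRLP can be solved in time $2^{\gamma\beta_w}n^{O(1)}$ on communication graphs of treewidth at most $w$. Then, for every $k$ and $\delta>0$, $k$-SAT on $\nu$ variables can be solved in time $O\bigl(2^{(2\gamma/(1+\gamma)+\delta)\nu}\bigr)$.*

**Proof.** Choose the least $w$ with $M=M_w\ge\nu/(1+\gamma)$. Since $M_w/M_{w-1}\to2$, we have $M\le(2+o(1))\nu/(1+\gamma)$. Also $q=O(\log\nu)$ and $\nu\le2^q$. Sparsify with $\eta=\delta/2$. If $\nu>M$, try all values of $\nu-M$ variables.

Each resulting formula has at most $M$ variables and $O(\nu)$ clauses. With random addresses, Lemma 4 bounds the expected number of clauses with an unreadable variable set by $q^{O(1)}$. The method of conditional expectations finds addresses meeting this bound in polynomial time, because each conditional probability involves at most $M^k$ placements. Try all values of the variables in these clauses. This costs a factor $2^{o(\nu)}$ and leaves only clauses on readable sets.

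Let $p(z)$ count the violated clauses. Applying Lemma 3 to each clause gives a representation (1) with $\sum_C\lambda_C=O(\nu)$. Let $\mathcal C$ contain $(q+1)\lambda_C$ copies of each $C$. By Lemma 2, the optimum of $B(\mathcal C)$ satisfies
$$0\le \mathrm{OPT}-(q+1)(\min_z p(z)-\lambda_0)\le q .$$
Thus $\min_zp(z)=\lambda_0+\lfloor \mathrm{OPT}/(q+1)\rfloor$, which decides satisfiability.

Each instance has $\nu^{O(1)}$ nodes. The logarithm of the total running time is at most
$$\delta\nu/2+\max\{\nu-M,0\}+\gamma M+o(\nu).$$
The two middle terms sum to at most $(2\gamma/(1+\gamma)+o(1))\nu$. This follows from the lower bound on $M$ when $M\le\nu$, and from the upper bound otherwise. □

## 4. Dynamic Programming Approach

Our algorithm records which sets of regenerator components the terminals below a separator may touch. A bag can meet $w+1$ components. Listing all upward-closed families of sets of these components would already take time $2^{(2+o(1))\beta}$. Sections 4.1–4.3 show how to halve the exponent and how to combine tables within the same time.

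### 4.1. Cross-Intersecting Families

Let $K$ be a finite set, and write $\bar A=K\setminus A$. An *upset* on $K$ is a family of subsets closed under taking supersets. Two families are *cross-intersecting* if every member of one meets every member of the other. For upsets $\mathcal F$ and $\mathcal F'$ on $K$, this means that no $A\in\mathcal F$ has $\bar A\in\mathcal F'$.

We split an upset into two parts:
$$I(\mathcal F)=\{A\in\mathcal F:\bar A\notin\mathcal F\},\qquad R(\mathcal F)=\{A\in\mathcal F:\bar A\in\mathcal F\}.$$
The part $I(\mathcal F)$ is again an upset.

**Lemma 6.** *Let $\mathcal F_1,\dots,\mathcal F_r$ be pairwise cross-intersecting upsets on $K$. Let $\mathcal U\supseteq\bigcup_j\mathcal F_j$ be an upset with $R(\mathcal U)=R(\bigcup_j\mathcal F_j)$. Then $R(\mathcal U)$ is the disjoint union of the families $R(\mathcal F_j)$. The families $I(\mathcal U)\cup R(\mathcal F_j)$ are pairwise cross-intersecting upsets, and the $j$th contains $\mathcal F_j$.*

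**Proof.** Let $A\in R(\mathcal U)$. Then $A\in\mathcal F_j$ and $\bar A\in\mathcal F_l$ for some $j$ and $l$, and every such choice has $j=l$. So exactly one of the families contains $A$ or $\bar A$, and it contains both.

This proves the first claim. It also shows that $I(\mathcal U)\cup R(\mathcal F_j)=I(\mathcal U)\cup\mathcal F_j$, which is an upset. If two different enlarged families contained $A$ and $\bar A$ respectively, then $A$ would lie in $R(\mathcal U)$, contradicting the uniqueness just shown. □

For a function $\psi:2^K\to\{0,1\}$, a cube edge $(A,A+x)$ is *increasing* if its values are $(0,1)$, and *decreasing* if they are $(1,0)$. Its *direction* is $x$. We call $\psi$ a *selector* if

- $\psi(\bar A)=1-\psi(A)$ for all $A$, and
- its decreasing edges form a matching.

For $x\in K$, let $\mathcal F^\psi_x$ consist of the sets $A\subseteq K-x$ that have value $1$ and lie on no decreasing edge of a direction other than $x$. The next lemma shows that one selector can describe the families on all separators of a bag at once.

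**Lemma 7.** *Let $K\ne\varnothing$. For each $x\in K$, let $\mathcal F_x$ be an upset on $K-x$, and suppose that these families are pairwise cross-intersecting. Then there is a selector $\psi$ such that each $\mathcal F_x^\psi$ is an upset on $K-x$ containing $\mathcal F_x$, and the families $\mathcal F_x^\psi$ are pairwise cross-intersecting.*

**Proof.** The families $\hat{\mathcal F}_x=\{A\subseteq K:A-x\in\mathcal F_x\}$ are pairwise cross-intersecting upsets on $K$. Start with their union $\mathcal U$. While some $A$ has $A,\bar A\notin\mathcal U$, add a maximal such set to $\mathcal U$. A proper superset of $A$ has its complement outside $\mathcal U$, so by maximality it already lies in $\mathcal U$. Thus $\mathcal U$ remains an upset, and $R(\mathcal U)$ does not change.

Put $I=I(\mathcal U)$ and $R_x=R(\hat{\mathcal F}_x)$. By Lemma 6, these families partition $\mathcal U$. Each $R_x$ is closed under complementation and under adding or removing $x$. Define
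$$\psi(A)=\begin{cases}1&\text{if }A\in I,\text{ or if }A\in R_x\text{ and }x\notin A\text{ for some }x,\\0&\text{otherwise.}\end{cases}$$
Since $\mathcal U$ meets every complementary pair, $\psi(\bar A)=1-\psi(A)$.

Suppose that $(A,A+y)$ is decreasing. Since $I$ is an upset, $A\in R_x$ for some $x\notin A$. Then $A+y\in\hat{\mathcal F}_x\subseteq I\cup R_x$, so $\psi(A+y)=0$ forces $y=x$. Conversely, every edge of direction $x$ inside $R_x$ is decreasing.

Hence $\psi$ is a selector, and $\mathcal F_x^\psi$ consists of the members of $I\cup R_x$ that miss $x$. Lemma 6 gives the remaining claims. □

### 4.2. Counting Selectors

**Lemma 8.** *There are at most $2^{(1+o(1))\beta}$ selectors on a set of size $q=w+1$, and they can be listed within this time. The same holds for the upsets on a set of size at most $w$.*

**Proof.** We encode a selector $\psi$ by $\beta\,(1+O(q^{-1/8}\log q))$ bits, in a way that can be decoded in time $2^{O(q)}$. Trying all encodings then lists the selectors. We may assume that $q$ is large.

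Let $e_+$ and $e_-$ count the increasing and decreasing edges. Summing the change of $\psi$ over all edges gives
$$e_+-e_-=\sum_A\psi(A)(2|A|-q)\le\sum_{j>q/2}(2j-q)\binom qj=q\beta .$$
Since $e_-\le2^{q-1}$, it follows that
$$e_+\le q\beta\,\bigl(1+O(q^{-1/2})\bigr). \tag{4}$$

Put $\Delta=q^{3/4}$ and $\Lambda=q^{7/8}$. If $\psi(A)=1$, the *supporters* of $A$ are its lower neighbors of value $1$. If $\psi(A)=0$, they are its upper neighbors of value $0$. Call $A$ *critical* if $\bigl||A|-q/2\bigr|\le\Delta$ and $A$ has at most $\Delta$ supporters. A critical set lies on at least $q/2-2\Delta$ increasing edges. By (4), there are $O(\beta)$ critical sets.

*Step 1: A sample.* Sample each set independently with probability $q^{-2/3}$. A set with more than $\Delta$ supporters has fewer than two sampled supporters with probability $\exp(-\Omega(q^{1/12}))$. The sets with $\bigl||A|-q/2\bigr|>\Delta$ form a fraction $\exp(-\Omega(q^{1/2}))$ of the cube.

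Let $\mathcal Z$ contain the sampled sets, the noncritical sets with fewer than two sampled supporters, and the complements of all these sets. For some outcome, $|\mathcal Z|=O(2^qq^{-2/3})$. Record this $\mathcal Z$ and the values of $\psi$ on it. This takes $O(2^qq^{-2/3}\log q)=O(\beta q^{-1/6}\log q)$ bits.

No set lies on two decreasing edges. So a set with two lower neighbors of value $1$ in $\mathcal Z$ has value $1$, and a set with two upper neighbors of value $0$ in $\mathcal Z$ has value $0$. Let $\mathcal D$ contain the sets outside $\mathcal Z$ to which neither rule applies. The decoder can compute $\mathcal D$. This family is closed under complementation, and all its members are critical. In particular, $|\mathcal D|=O(\beta)$.

*Step 2: Sets with many neighbors in $\mathcal D$.* On an edge with equal values, one end supports the other. Hence at most $(\Delta+1)|\mathcal D|$ edges inside $\mathcal D$ fail to be increasing.

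Let $\mathcal D'$ contain the members of $\mathcal D$ with at most $\Lambda$ upper neighbors and at most $\Lambda$ lower neighbors in $\mathcal D$. For $A\in\mathcal D\setminus\mathcal D'$, predict $0$ if $A$ has more than $\Lambda$ upper neighbors in $\mathcal D$, and predict $1$ otherwise.

A wrongly predicted set lies on more than $\Lambda$ edges inside $\mathcal D$ that are not increasing. There are thus at most $2(\Delta+1)|\mathcal D|/\Lambda=O(\beta q^{-1/8})$ errors. Recording them as a subset of $\mathcal D$ takes $O(\beta q^{-1/8}\log q)$ bits.

*Step 3: The remaining sets.* Each member of $\mathcal D'$ lies on at least $q/2-2\Delta-2\Lambda$ increasing edges whose other end is outside $\mathcal D$. No such edge is counted twice. By (4),
$$|\mathcal D'|\le\bigl(2+O(q^{-1/8})\bigr)\beta .$$
The family $\mathcal D'$ is closed under complementation, so $|\mathcal D'|/2$ bits determine $\psi$ on it. This completes the encoding.

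For the last claim, let $\mathcal F$ be an upset on $K-x$, where $|K|=q$. Extend its indicator function to $2^K$ by the rule $\psi(\bar A)=1-\psi(A)$. All decreasing edges have direction $x$, so $\psi$ is a selector, and it determines $\mathcal F$. Upsets on smaller sets are handled by adding dummy elements. □

### 4.3. Combining Tables

A *table on $K$* assigns to each upset on $K$ either $\infty$ or a nonnegative integer at most $n^{O(1)}$. We require that its value does not increase when the upset grows.

We use the fast subset convolution of Björklund et al. (2007). Given two functions $a,a'$ with such values on the subsets of a $c$-element set, it computes $\min_{J'\subseteq J}\{a(J')+a'(J\setminus J')\}$ for all $J$ in time $2^c(c+n)^{O(1)}$.

**Lemma 9.** *Let $K_0,\dots,K_r\subseteq K$, with $r=O(q)$. Suppose that either*

*(a) $|K|\le w$, or*

*(b) $|K|=q$ and $K_j=K-x_j$ for distinct $x_0,\dots,x_r$.*

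*Let $g_j$ be a table on $K_j$ for $1\le j\le r$. For an upset $\mathcal G$ on $K_0$, define*
$$g(\mathcal G)=\min\Bigl\{\sum_{j=1}^r g_j(\mathcal F_j):\ \mathcal G,\mathcal F_1,\dots,\mathcal F_r\text{ are pairwise cross-intersecting}\Bigr\}.$$
*All values of $g$ can be computed in time $2^{(1+o(1))\beta}n^{O(1)}$.*

**Proof.** Two nested upsets are joined by a chain of upsets in which consecutive members differ by one set. Therefore, for all upsets at once, minima over smaller upsets or over larger upsets can be computed with $2^{O(q)}$ operations per upset.

*Case (b).* List the selectors on $K$. Keep those $\psi$ for which $\mathcal F^\psi_{x_0},\dots,\mathcal F^\psi_{x_r}$ are pairwise cross-intersecting upsets on $K_0,\dots,K_r$. For each, record the value $\sum_{j\ge1}g_j(\mathcal F^\psi_{x_j})$ at the upset $\mathcal F^\psi_{x_0}$. Apply Lemma 7, with empty families for the unused elements of $K$. It shows that $g(\mathcal G)$ is the least value recorded at an upset containing $\mathcal G$. Lemma 8 bounds the time.

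*Case (a).* Regard each $g_j$ as a table on $K$ by evaluating it at $\mathcal F\cap2^{K_j}$. Define the *join* of two tables by
$$(h\oplus h')(\mathcal F)=\min\{h(\mathcal F_1)+h'(\mathcal F_2):\ \mathcal F_1,\mathcal F_2\subseteq\mathcal F\text{ are cross-intersecting upsets}\}.$$
Then $g(\mathcal G)$ is the value of $g_1\oplus\dots\oplus g_r$ at the upset of all sets that meet every member of $\mathcal G$. (For $r=0$, use the zero table.) It remains to compute one join.

Fix an upset $I$ containing no complementary pair. Consider the sets $A$ with $A,\bar A\notin I$, and join two of them by an edge if they are comparable or complementary. Call the components of this graph the *pieces* of $I$, and let $c(I)$ be their number.

We claim that the upsets $\mathcal F$ with $I(\mathcal F)=I$ are exactly the families $I\cup R$, where $R$ is a union of pieces. If $I(\mathcal F)=I$, then $R(\mathcal F)$ consists of vertices of the graph. Within the graph it is closed upward and under complementation, and hence also downward. So it is a union of pieces.

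Conversely, let $R$ be a union of pieces, and let $A\in R$ and $A'\supseteq A$. Then $\bar A'\notin I$, so $A'$ lies in $I$ or in the piece of $A$. Thus $I\cup R$ is an upset. Its complementary pairs are exactly those in $R$, which proves the claim.

By the claim and Lemma 8,
$$\sum_I2^{c(I)}=\text{the number of upsets on }K\le2^{(1+o(1))\beta}. \tag{5}$$

Apply Lemma 6 with $\mathcal U=\mathcal F_1\cup\mathcal F_2$. It enlarges any cross-intersecting pair, without changing its union, to a pair $(I\cup R_1,I\cup R_2)$, where $R_1$ and $R_2$ are disjoint unions of pieces of $I$. Every pair of this form is cross-intersecting.

For each $I$, one subset convolution over its pieces therefore finds the best such pair with each possible union. Taking minima over unions contained in $\mathcal F$ gives the join. By (5), the total time is as claimed. □

### 4.4. The Algorithm and an Exact Formulation

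**Theorem 3.** *The GRLP on a communication graph of treewidth at most $w$ can be solved deterministically in time $2^{(1+o(1))\beta_w}n^{O(1)}$.*

**Proof.** Use the decomposition of Lemma 1. For a bag $X_i$, let $Y_i$ be its intersection with its parent, with $Y_i=\varnothing$ at the root. Let $V_i$ be the union of the bags in its subtree. Note that $|Y_i|\le w$.

*States.* A *context* $\sigma=(P,\rho,\pi)$ at $i$ consists of a set $P\subseteq S\cap Y_i$ and two graphs $\rho$ and $\pi$ on $Y_i$. The graph $\rho$ records links made inside $V_i$, and $\pi$ records links that may be assumed. Let $K(\sigma)$ be the set of components of $(\rho\cup\pi)[P]$.

Given $L\subseteq S\cap V_i$, the *type* of a terminal $t\in V_i$ is the set of members of $K(\sigma)$ that contain a node linked to $t$ in $B[V_i]\cup\pi$. For an upset $\mathcal F$ on $K(\sigma)$, we say that $L$ *realizes* $(\sigma,\mathcal F)$ if the following hold:

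- (R1) $L\cap Y_i=P$, and $\rho$ consists of the pairs of $Y_i$ that are linked in $B[V_i]$.
- (R2) Every two terminals of $V_i$ are linked in $B[V_i]\cup\pi$.
- (R3) Every terminal of $V_i\setminus Y_i$ has its type in $\mathcal F$.

Let $f_i(\sigma,\mathcal F)$ be the least value of $|L\setminus Y_i|$ over such sets. For fixed $\sigma$, this is a table. The optimum of the GRLP is the root entry with the empty context and $\mathcal F=\{\varnothing\}$.

*Contexts of the children.* Number the children of $i$ as $1,\dots,r$. Guess $P^+=L\cap X_i$, subject to $P^+\cap Y_i=P$, and guess the graphs $\rho_1,\dots,\rho_r$ of the children. Put
$$\Gamma=B[X_i]\cup\rho_1\cup\dots\cup\rho_r.$$
Reject the guess unless $\rho$ consists of the pairs of $Y_i$ linked in $\Gamma$, and every two terminals of $X_i$ are linked in $\Gamma\cup\pi$. Give child $j$ the context $\sigma_j=(P^+\cap Y_j,\rho_j,\pi_j)$, where $\pi_j$ consists of the pairs of $Y_j$ linked in $\Gamma\cup\pi$.

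Suppose that $L\cap X_i=P^+$ and that each $L\cap V_j$ satisfies (R1) for $\sigma_j$. Then:

- Two nodes of $X_i$ are linked in $B[V_i]$ exactly when they are linked in $\Gamma$. The same holds after $\pi$ is added to both graphs.
- Two nodes of $V_j$ are linked in $B[V_i]\cup\pi$ exactly when they are linked in $B[V_j]\cup\pi_j$.

For the first statement, replace each excursion of a path outside $X_i$ by an edge of the appropriate $\rho_j$. For the second, replace each excursion outside $B[V_j]$ by an edge of $\pi_j$. In the converse directions, expanding these edges gives a walk with internal nodes in $L$, and this walk contains the required path.

Thus (R1) holds at $i$. Condition (R2) holds for pairs inside $X_i$. For pairs inside one $V_j$, it is equivalent to (R2) at that child.

*The remaining pairs.* Let $K$ be the set of components of $(\Gamma\cup\pi)[P^+]$. Identify $K(\sigma)$ and $K(\sigma_j)$ with the sets $K_0$ and $K_j$ of components that meet $Y_i$ and $Y_j$, respectively. For a terminal $t\in V_i$, let $\tau(t)\subseteq K$ contain the components with a node linked to $t$ in $B[V_i]\cup\pi$.

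The type of $t$ at $i$ is $\tau(t)\cap K_0$. For $t\in X_i$, the guess determines $\tau(t)$. For $t\in V_j\setminus Y_j$, the set $\tau(t)$ is its type at $j$, because every path from $t$ to $X_i$ meets $Y_j$.

Each pair not yet considered has the form $t\in V_j\setminus Y_j$ and $t'\notin V_j$. Every path between these terminals has an internal node in $Y_j$. So they are linked exactly when $\tau(t)\cap\tau(t')\neq\varnothing$.

To express (R3), put $\mathcal G=\{A\subseteq K_0:K_0\setminus A\notin\mathcal F\}$. This is an upset on $K_0$. A set $A\subseteq K$ meets every member of $\mathcal G$ exactly when $A\cap K_0\in\mathcal F$.

*The recurrence.* Reject the guess if some terminal $t\in X_i\setminus Y_i$ has $\tau(t)\cap K_0\notin\mathcal F$. Let $\mathcal E_j$ be the upset of subsets of $K_j$ that meet $\tau(t)$ for every terminal $t\in X_i\setminus Y_j$. Set
$$g_j(\mathcal F_j)=f_j(\sigma_j,\mathcal F_j\cap\mathcal E_j).$$
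With $g$ as in Lemma 9, we have
$$f_i(\sigma,\mathcal F)=\min_{\text{accepted guesses}}\bigl\{|P^+\setminus Y_i|+g(\mathcal G)\bigr\}. \tag{6}$$

Indeed, take sets realizing the child entries in any term on the right. By the preceding observations, their union with $P^+$ satisfies (R1)–(R3). Conversely, a set $L$ realizing $(\sigma,\mathcal F)$ determines an accepted guess. Let $\mathcal F_j$ be the upset on $K_j$ generated by the types of the terminals in $V_j\setminus Y_j$. Then $\mathcal F_j\subseteq\mathcal E_j$, and $L\cap V_j$ realizes $(\sigma_j,\mathcal F_j)$. Moreover, $\mathcal G,\mathcal F_1,\dots,\mathcal F_r$ are pairwise cross-intersecting. In both directions the costs add, because $X_i\setminus Y_i$ and the sets $V_j\setminus Y_j$ partition $V_i\setminus Y_i$.

*Running time.* If $|K|\le w$, case (a) of Lemma 9 applies. Otherwise $|X_i|=q$, and every node of $X_i$ is a component by itself. Lemma 1 then places us in case (b). The tables $g_j$ do not depend on $\mathcal F$, so one application of Lemma 9 serves all $\mathcal F$. Each bag has $2^{O(w^3)}=2^{o(\beta)}$ contexts and guesses, and the bound follows. □

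**Theorem 4.** *Every feasible GRLP instance whose communication graph has treewidth at most $w$ has an exact formulation of size $3^{(1+o(1))\beta_w}n^{O(1)}$.*

**Proof.** Replace each subset convolution by direct enumeration of the pairs $(R_1,R_2)$. By (5), the number of pairs in one join is
$$\sum_I3^{c(I)}\le\Bigl(\sum_I2^{c(I)}\Bigr)^{\log 3}\le3^{(1+o(1))\beta}.$$

Every entry, including the intermediate ones, is now a minimum over *options*. An option selects some sites and refers to earlier entries. There are $3^{(1+o(1))\beta}n^{O(1)}$ options in all, and they do not depend on the costs. The proofs of Lemma 9 and (6) remain valid for arbitrary site costs. Thus every derivation of the root entry selects a feasible set, with no site selected twice, and for every cost vector some derivation is optimal.

We now use the flow formulation of Martin et al. (1990). Introduce a nonnegative variable for each option. The options of the root entry must sum to one. The options of any other entry must sum to the total value of the options that refer to it. Let $y_s$ be the total value of the options that select $s$, and then allow each $y_s$ to be increased up to one.

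Given a solution, build a random derivation by choosing options in proportion to their values. By induction from the root, the expected number of uses of an option equals its value. Hence $y$ dominates a convex combination of feasible incidence vectors.

Conversely, every derivation gives a solution. Every inclusion-minimal feasible set $L$ is derived, because it is the unique optimum for costs zero on $L$ and one elsewhere. So the projection contains all feasible sets, and the formulation is exact. □

## 5. Fiber Networks of Bounded Treewidth

The algorithm needs small separators in the communication graph. Small separators in the fiber network do not suffice, because link lengths can select which pairs of terminals need regenerators.

**Theorem 5.** *The GRLP is NP-hard on fiber networks of treewidth at most six with polynomially bounded integer lengths.*

**Proof.** Vertex cover is NP-hard on graphs supplied with a proper 3-coloring. Indeed, subdividing every edge twice makes such a coloring immediate and raises the optimum by the number of edges. Let $\Gamma$ consist of four disjoint copies of such a graph. Denote its coloring by $\chi$, its edges by $e_1,\dots,e_m$, and its minimum vertex cover size by $4\kappa$. Put $D=m+1$ and $d_{\max}=2D-1$.

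The sites are three hubs $h_1,h_2,h_3$ and, for each vertex $u$, a node $c_u$ joined to $h_{\chi(u)}$. For each edge $e_i=uv$, add a terminal $t_i$ joined to $c_u$ and $h_{\chi(v)}$, and a terminal $t_{-i}$ joined to $c_v$ and $h_{\chi(u)}$. All these links have length $d_{\max}$.

Finally, add two nodes $a$ and $b$ that are neither sites nor terminals. Join each terminal $t_j$ to $a$ with length $D+j$, and to $b$ with length $D-j$. Deleting $a$, $b$, and the hubs leaves a forest of stars, so the treewidth is at most six.

A path of length at most $d_{\max}$ that contains a site has at most one link. No path of that length contains both $a$ and $b$. The routes from $t_j$ to $t_l$ through $a$ and through $b$ have lengths $2D\pm(j+l)$. Hence the only terminal pairs that need regenerators are the pairs $\{t_i,t_{-i}\}$.

The hubs lie in different S-components. So the pair for $e_i=uv$ requires $c_u$ or $c_v$, and either one suffices together with the hubs. Therefore $4\kappa\le\mathrm{OPT}\le4\kappa+3$, which determines $\kappa$. □

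## 6. Conclusions

Separating sites from terminals makes exact formulations of regenerator location doubly exponential in the treewidth of the communication graph. The worst-case dependence is $2^{\Theta(2^w/\sqrt w)}$. This limits every linear strengthening of the models of Chen et al. (2015), whether by valid inequalities or by additional variables. For running time, we attained the exponent $(1+o(1))\binom{w}{\lfloor w/2\rfloor}$ and showed that improving its leading constant would refute SETH.

We have not determined the leading constant for formulations: the best base lies between $2$ and $3$. The difference comes only from joins, where fast subset convolution speeds up the algorithm but does not shrink the linear program. Whether joins admit smaller linear descriptions remains open.
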